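\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pairs}{\mathrm{PAIRS}}
\newcommand{\cons}{\mathrm{CONS}}
\newcommand{\av}{\mathrm{AV}}
\newcommand{\cc}{\mathrm{CC}}
\newcommand{\ejr}{\mathrm{EJR}}
\newcommand{\BR}{\mathit{BR}}
\newcommand{\REP}{\mathit{REP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bicri}{\textnormal{\textsc{BiCri-Voting}}}

\title{The Hardness of Combining Bridging with Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

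\begin{document}
\maketitle

\begin{abstract}
The bridging objectives PAIRS and CONS count the voter pairs that funded projects connect directly and through chains. Neoh, Chooi, Satish and Laprevotte classified the problem of deciding whether one outcome is $\alpha$-approximate for bridging and $\beta$-approximate for representation. Their reductions use unequal costs, and they left the unit-cost case open.
We prove that the unit-cost problem is $\Theta_2^P$-complete for Approval Voting and Chamberlin--Courant, and $\Sigma_2^P$-complete for Extended Justified Representation (EJR), at every fixed pair of thresholds with $\alpha+\beta>1$ for PAIRS or $\sqrt\alpha+\beta>1$ for CONS. For PAIRS this is sharp, since the problem is in P when $\alpha+\beta<1$.
With unit costs and $k$ seats, approximating the best EJR outcome is $\Sigma_2^P$-hard within $k^{1/2-\varepsilon}$ for PAIRS and within $k/28$ for CONS. A polynomial-time rule attains $O(\sqrt k)$ and $O(k)$.
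On voter--candidate interval profiles with a supplied representation, combining either objective with EJR is NP-complete for unit costs and $\Delta_2^P$-complete for arbitrary costs.
\end{abstract}

\section{Introduction}

A community that chooses public projects may want them to do two things. The projects should reflect what residents asked for, and they should give residents from different camps something in common. \citet{dong2025} made the second goal measurable with the objectives PAIRS and CONS. They also showed that it can conflict with the first. A rule that guarantees an $\alpha$ fraction of the best PAIRS score and a $\beta$ fraction of a standard representation goal must have $\alpha+\beta\le1$. For CONS it must have $\sqrt\alpha+\beta\le1$.

These bounds concern the worst election, and a given election may allow much more. \citet{neoh2026} therefore ask whether prescribed levels $\alpha$ and $\beta$ can be met in the election at hand. In participatory budgeting (PB), they prove that this question is $\Theta_2^P$-complete for Approval Voting (AV) and Chamberlin--Courant (CC), and $\Sigma_2^P$-complete for Extended Justified Representation (EJR). They also maximize each bridging objective in polynomial time on the one-dimensional voter--candidate interval (VCI) domain.

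Their results leave several possible routes to tractability. Both of their reductions depend on projects with very different costs, and they pose the unit-cost classification as an open problem. One might also fix modest thresholds, accept an approximation, or assume one-dimensional preferences. We determine how much each route helps.

\subsection{Our Contribution}

Section~\ref{sec:fixed} resolves the open problem. Both completeness results hold with unit costs, and they hold at \emph{every} fixed pair $(\alpha,\beta)$ beyond the bounds of \citet{dong2025}. This includes $\alpha=\beta=1$, which asks for a joint optimum. For PAIRS and EJR we get a full dichotomy: the answer is always yes if $\alpha+\beta\le1$, and the problem is $\Sigma_2^P$-complete otherwise. For PAIRS with AV or CC, only the line $\alpha+\beta=1$ remains unclassified. For CONS we do not claim that the curve $\sqrt\alpha+\beta=1$ is the exact boundary.

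Section~\ref{sec:gap} keeps unit costs, requires exact EJR, and approximates the bridging score. With $k$ seats, it is $\Sigma_2^P$-hard to come within a factor $k^{1/2-\varepsilon}$ of the best EJR outcome for PAIRS, or within $k/28$ for CONS. A greedy rule attains $O(\sqrt k)$ and $O(k)$, even against the unconstrained optima. Thus, unless the polynomial hierarchy collapses, polynomially many calls to a SAT or integer-programming solver cannot improve either exponent.

Section~\ref{sec:line} shows that the algorithms for VCI profiles do not extend to EJR, unless $\mathrm P=\mathrm{NP}$. Given the interval representation, the problem is NP-complete for unit costs and $\Delta_2^P$-complete for arbitrary costs.

\section{Related Work}

\paragraph{Bridging.}
The closest work is that of \citet{neoh2026}, whose problem we study and whose membership proofs we use. Their $\Theta_2^P$ reduction chooses $\alpha$ and $\beta$ as functions of the instance. Their $\Sigma_2^P$ reduction has $\alpha=\beta=1$. Neither comes with an inapproximability result. The objectives and the worst-case bounds are due to \citet{dong2025}, who also connect voters through a common supporter in their hardness proof for CONS. Our hub voters play that role. \citet{bielous2026} study a third objective based on edge expansion.

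\paragraph{Optimizing over Proportional Outcomes.}
\citet{bredereck2019} show that maximizing welfare or coverage subject to justified representation (JR) is NP-hard. For welfare under JR, \citet{elkind2022} prove NP-hardness of approximation within $k^{1/2-\varepsilon}$ and give an exact algorithm on VCI profiles. \citet{brill2024} obtain optimal welfare guarantees by completing the Greedy Justified Candidate Rule of \citet{brill2023}. We use that rule too, with a different analysis, since PAIRS is not additive. \citet{dong2026} proves that finding a Pareto optimal JR committee is NP-hard.

\paragraph{Proportionality and the Polynomial Hierarchy.}
Checking EJR is coNP-complete \citep{aziz2017}. \citet{ai2026} show that deciding the existence of a committee with strong or average justified representation is $\Theta_2^P$-complete or $\Sigma_2^P$-complete, respectively. EJR outcomes always exist, so in our setting the hardness has to come from the second objective. Our gadget for testing an assignment adapts the biclique test of \citet{aziz2017} and the vertex--edge incidence test of \citet{neoh2026}.

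\section{Preliminaries}

\subsection{Instances and Objectives}

A PB instance has a set $N$ of $n$ voters, a set $P$ of projects with positive rational costs written in binary, and a budget $b$. Voter $i$ approves a possibly empty set $A_i\subseteq P$. The voters who approve a project are its \emph{supporters}. An \emph{outcome} is a set $W\subseteq P$ with $\cost(W)\le b$, and it gives voter $i$ \emph{utility} $\cost(A_i\cap W)$. In a \emph{unit-cost} instance all costs are $1$ and the budget is an integer $k\le|P|$, the number of seats. An instance is \emph{VCI} if voters and projects can be represented by intervals of the line so that approval means intersection.

Join two voters if they approve a common project of $W$. Then $\pairs(W)$ is the number of edges of this graph, and $\cons(W)$ is the number of voter pairs that lie in a common component. Further, $\av(W)=\sum_i|A_i\cap W|$, and $\cc(W)$ is the number of voters \emph{covered} by $W$, meaning that $A_i\cap W\ne\emptyset$. For any of these scores $f$, let $\OPT_f$ be its maximum over all outcomes. An outcome achieves $\alpha$-$f$ if $f(W)\ge\alpha\OPT_f$.

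An outcome satisfies $\beta$-$\ejr$ if there are no nonempty sets $S\subseteq N$ and $T\subseteq\bigcap_{i\in S}A_i$ such that $\cost(T)\le\beta b|S|/n$ and every voter in $S$ has utility less than $\cost(T)$. Such a pair $(S,T)$ is a \emph{violation}, and $T$ is its \emph{bundle}. EJR means $1$-$\ejr$. With unit costs and $\beta>0$, the affordability condition reads $|S|\ge q|T|$, where
\[
q=\frac{n}{\beta k}
\]
is the \emph{quota}. The bundle of a violation always contains a project outside $W$.

Throughout, $\BR\in\{\pairs,\cons\}$. We put $\gamma=1$ if $\BR=\pairs$ and $\gamma=2$ if $\BR=\cons$.

\subsection{Complexity Classes}

The class $\Delta_2^P=\mathrm P^{\mathrm{NP}}$ contains $\Theta_2^P$, where only logarithmically many oracle queries are allowed. It is contained in $\Sigma_2^P=\mathrm{NP}^{\mathrm{NP}}$. We reduce from the following problems.
\begin{enumerate}
\item Given a 3-CNF formula $\varphi(x,y)$, is there an assignment $\xi$ to $x$ that makes $\varphi(\xi,\cdot)$ unsatisfiable? This is $\Sigma_2^P$-complete \citep{stockmeyer1976,wrathall1976}. We call such a $\xi$ \emph{winning}.
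\item Given graphs $G_1,G_2$ on $\nu$ vertices each, with independence numbers $a_1,a_2$, is $a_1\ge a_2$? After padding with isolated vertices, this is the comparison of two minimum vertex covers, which is $\Theta_2^P$-complete \citep{wagner1987,spakowski2000}.
\item Is a given 3-CNF formula satisfiable, if each clause is all positive or all negative? This is NP-complete \citep{gold1978}.
\item Does the lexicographically largest satisfying assignment of a given formula exist and set the last variable to true? This is $\Delta_2^P$-complete \citep{krentel1988}.
\end{enumerate}
In the reductions, thresholds are constants and asymptotic notation refers to the size of the source instance. We can make that size large by repeating clauses or by adding isolated vertices to both graphs.

\section{Feasibility with Unit Costs and Fixed Thresholds}\label{sec:fixed}

\begin{tcolorbox}[title={\bicri{} \citep{neoh2026}}]
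\textbf{Input.} A PB instance, objectives $\BR\in\{\pairs,\cons\}$ and $\REP\in\{\av,\cc,\ejr\}$, and rationals $\alpha,\beta\in[0,1]$.
\tcblower
\textbf{Question.} Does some outcome achieve $\alpha$-$\BR$ together with $\beta$-$\REP$?
\end{tcolorbox}

In this section the objectives and both thresholds are fixed, so the input is only an election.

\begin{theorem}\label{thm:sigma}
Fix rationals $\alpha,\beta\in[0,1]$ with $\alpha^{1/\gamma}+\beta>1$. For $\REP=\ejr$, \bicri{} on unit-cost instances is $\Sigma_2^P$-complete.
\end{theorem}

\begin{theorem}\label{thm:theta}
Fix rationals $\alpha,\beta\in[0,1]$ with $\alpha^{1/\gamma}+\beta>1$. For $\REP\in\{\av,\cc\}$, \bicri{} on unit-cost instances is $\Theta_2^P$-complete.
\end{theorem}

Membership holds for all PB instances \citep[Theorems 5.1 and 5.2]{neoh2026}. The next statement shows that both theorems are sharp for PAIRS. It follows from the seat-splitting argument of \citet{dong2025}.

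\begin{proposition}\label{prop:easy}
Let $\BR=\pairs$, fix $\alpha$ and $\beta$, and consider unit-cost instances. For $\REP=\ejr$ and $\alpha+\beta\le1$, the answer is always yes. For $\REP\in\{\av,\cc\}$ and $\alpha+\beta<1$, the problem is in~$\mathrm P$.
\end{proposition}

\paragraph{Paying for a missing assignment.}
For Theorem~\ref{thm:sigma}, we build a small \emph{tester} whose projects encode an assignment $\xi$. If no assignment is winning, EJR forces an extra project into the tester. We then add disjoint groups of voters, each entitled to one seat. Their number is chosen so that the remaining seats are just enough for $\alpha$-$\BR$.

\paragraph{Reading one coverage function at two budgets.}
For Theorem~\ref{thm:theta} with $\alpha<1$, bridging is essentially a maximum-coverage problem. We design a set system whose optimum depends on $a_2$ when all $k$ seats are available, and on $a_1$ when a constant fraction of them is spent on representation. The ratio of the two values compares $a_1$ with $a_2$. The case $\alpha=1$ needs separate constructions. Appendix~\ref{app:fixed} contains all three proofs.

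\section{Approximating the Best Proportional Outcome}\label{sec:gap}

We now insist on EJR and ask how well bridging can be approximated.

\begin{theorem}\label{thm:gap}
Fix $\varepsilon>0$. Let $f(k)=k^{1/2-\varepsilon}$ if $\BR=\pairs$ and $f(k)=k/28$ if $\BR=\cons$. Given a unit-cost instance and an integer $\kappa\le\OPT_{\BR}$, it is $\Sigma_2^P$-hard to distinguish the following cases.
\begin{enumerate}
\item Some EJR outcome has $\BR(W)\ge\kappa$.
\item Every EJR outcome has $\BR(W)<\kappa/f(k)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rule}
For every unit-cost instance, one can compute in polynomial time an EJR outcome $W$ with
\[
\pairs(W)\ge\frac{\OPT_{\pairs}}{128\sqrt k}
\qquad\text{and}\qquad
\cons(W)\ge\frac{\OPT_{\cons}}{6k}.
\]
\end{theorem}

\paragraph{Amplifying one seat.}
The tester changes the number of free seats by only one. To obtain a gap, we make the intended outcome use all $k$ seats, with \emph{links} that both connect groups of voters and satisfy their EJR claims. Giving up one link activates claims that can be met only by giving up more links. The process stops only when almost all links are gone. For CONS the links overlap along a band. For PAIRS their supporters are defined by low-degree polynomials, which prevents a few links from concentrating utility on the same voters. Appendix~\ref{app:gap} gives the details.

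\begin{corollary}
Let $f$ be as in Theorem~\ref{thm:gap} and consider unit-cost instances. For infinitely many $k$, there is an election in which every EJR outcome scores less than $\OPT_{\BR}/f(k)$. Unless $\Sigma_2^P=\Delta_2^P$, no polynomial-time algorithm with an NP oracle always returns an EJR outcome whose score is within a factor $f(k)$ of the best EJR outcome.
\end{corollary}
\begin{proof}
The instances in the second case of Theorem~\ref{thm:gap} give the first claim. For the second claim, comparing the score of the returned outcome with $\kappa/f(k)$ would distinguish the two cases.
\end{proof}

\section{One-Dimensional Preferences}\label{sec:line}

On VCI profiles either bridging objective can be maximized in polynomial time \citep{dong2025,neoh2026}, and so can welfare subject to JR with unit costs \citep{elkind2022}. Requiring EJR alongside bridging changes the picture.

\begin{theorem}\label{thm:line}
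Let $\REP=\ejr$ and let $\BR$ be either objective. On VCI instances given with an interval representation, \bicri{} is NP-complete for unit costs and $\Delta_2^P$-complete for arbitrary costs. Both lower bounds hold for $\alpha=\beta=1$ when every ballot is an interval of a common project order. The second holds with four voters.
\end{theorem}

\paragraph{Entitlements are independent of the outcome.}
In a VCI profile, the projects common to a coalition are the projects common to two of its members. There are thus only polynomially many entitlements, and they can be computed before an outcome is chosen. With unit costs each has a closed form. With arbitrary costs each is the optimum of a subset-sum problem. The proof is in Appendix~\ref{app:line}.

\section{Conclusion}

Unequal costs are not what makes bridging and representation hard to combine. With unit costs and PAIRS, hardness at the second level of the polynomial hierarchy starts as soon as the thresholds pass the worst-case trade-off. Under exact EJR, a greedy rule already has the best approximation exponent for both objectives.

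Two parts of the fixed-threshold classification remain open: CONS with $\sqrt\alpha+\beta\le1$, and PAIRS with AV or CC on the line $\alpha+\beta=1$. Our gap reductions also rely on the exact quota. We do not know whether $\Sigma_2^P$-hardness survives when the algorithm may relax both thresholds by a constant.

\appendix

\section{Omitted Proofs for Fixed Thresholds}\label{app:fixed}

\subsection{Proof of Theorem~\ref{thm:sigma}}

\paragraph{The tester.}
Let $\varphi(x,y)$ have at least one $x$-variable and at least two clauses. Form a graph $(V,E)$ whose vertices are divided into $r\ge3$ parts. Each $x$-variable has a part with two vertices, labelled by its literals. Each clause has a part with one vertex for each of its literals. Two vertices are adjacent if they lie in different parts and their labels are not complementary. An assignment $\xi$ picks one vertex from each variable part, and we call the resulting set $V_\xi$. Then $V_\xi$ lies in an $r$-clique exactly when $\varphi(\xi,\cdot)$ is satisfiable.

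Put $L=\binom r2$ and let $q>|V|$ be an integer. The \emph{tester} has voter set $V\cup D$, where $|D|=Lq-|V|+r$. For each edge $e\in E$ it has a \emph{test project} with supporters $D\cup(V\setminus e)$. Its other projects are partitioned into \emph{slots}:
\begin{itemize}
\item $L-1$ slots, each holding one project supported by $V$;
\item $L-1$ slots, each holding one project supported by $D$;
\item for each variable part $\{v,v'\}$, a slot holding two \emph{literal projects}, one supported by $v$ and one by $v'$.
\end{itemize}
Let $z$ be the number of slots. A \emph{transversal} consists of exactly one project from each slot, and it encodes an assignment $\xi$.

We place the tester in instances with quota $q$. There, slot projects may get further supporters. Test projects get none, and the voters in $V\cup D$ approve nothing outside the tester.

\begin{lemma}\label{lem:tester}
Let $W$ be an outcome of such an instance.
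\begin{enumerate}
\item If the tester's projects in $W$ form a transversal for a winning assignment, then no violation has one of its test projects in the bundle.
\item If no assignment is winning and $W$ has no violation, then $W$ contains a test project or both projects of some slot.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), let $\xi$ be the assignment and suppose that $(S,T)$ is such a violation. Then $S\subseteq V\cup D$. Voters in $V_\xi$ have utility $L$, and the other voters in $V\cup D$ have utility $L-1$. Hence $|T|\ge L$. Since $|S|\le Lq+r<(L+1)q$, we get $|T|=L$, and so $S\cap V_\xi=\emptyset$.

From $|S|\ge Lq$ it follows that $S$ meets $D$ and that $|S\cap V|\ge|V|-r\ge1$. A voter in $D$ and a voter in $V$ share only test projects. Thus $T$ corresponds to $\binom r2$ edges inside $V\setminus S$, a set of at most $r$ vertices. This set is therefore an $r$-clique containing $V_\xi$, a contradiction.

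For (2), suppose otherwise. Then the tester's projects in $W$ lie in a transversal for some $\xi$. Let $K\supseteq V_\xi$ be an $r$-clique. The $Lq$ voters in $D\cup(V\setminus K)$ have utility at most $L-1$, and they all approve the $L$ test projects of the edges of $K$. This is a violation.
\end{proof}

\paragraph{Construction.}
Choose a rational $\varepsilon\in(0,\beta)$ with $(1-\beta+\varepsilon)^\gamma<\alpha$, and let $q=\max\{|V|+1,\lceil3/\varepsilon\rceil\}$. Take two disjoint testers for $\varphi$, with $\tau$ voters in total. Put $n_0=\tau+2z$ and $h=n_0^3$. Let $k$ be the least integer with $k\ge h^2$ for which $\beta k$ is an integer.

Add $k-2z$ slots, each holding one \emph{filler} project, so that there are $k$ slots in all. Each slot gets one new voter who approves exactly its projects. Add $h$ \emph{hub} voters who approve all slot projects. Next add $J$ \emph{groups} of $q$ voters, each with one project supported by exactly that group. We will choose $J\le J^*:=\lfloor(\beta-\varepsilon)k\rfloor$ below. So far there are
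\[
Jq+\tau+h+k\le(\beta-\varepsilon)kq+3k\le\beta kq
\]
voters. Add empty ballots until $n=\beta kq$. The quota is now $q$.

\paragraph{Bridging scores.}
Let $F(j)=\binom h2+h(j+\tau)$ for PAIRS and $F(j)=\binom{h+j+\tau}2$ for CONS. In both cases $F(j+1)-F(j)\ge h$. If $W$ meets $j$ slots and contains $i$ group projects, then
\begin{equation}\label{eq:upper}
\BR(W)\le F(j)+i\tbinom q2+n_0^2.
\end{equation}
For CONS, this holds because at most $h+j+\tau$ voters outside the groups are covered. For PAIRS, the term $F(j)$ bounds the pairs that involve a hub voter. Every other pair lies in a group or among the $n_0$ voters of the testers and their slots.

Call an outcome \emph{$i$-canonical} if it consists of a transversal of each tester, $i$ group projects and $k-2z-i$ fillers. Its score is
\[
Y(i)=F(k-i)+i\tbinom q2+e,
\]
where $e\in[0,n_0^2]$ depends neither on $i$ nor on the transversals. Indeed, $e=0$ for CONS. For PAIRS, each literal project has exactly two supporters outside the hub, and it is the only project they share.

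An outcome that meets all $k$ slots is $0$-canonical. Since $h>\binom q2+n_0^2$, inequality \eqref{eq:upper} shows that every other outcome scores less than $F(k)$. Hence $\OPT_{\BR}=Y(0)$, whatever $J$ is.

We have $h=o(k)$ and $q^2=o(h)$, so $Y(J^*)/Y(0)\to(1-\beta+\varepsilon)^\gamma<\alpha$. For large formulas we can therefore let $J<J^*$ be the least nonnegative integer with $Y(J+1)<\alpha Y(0)$. Then $Y(J)\ge\alpha Y(0)$. This number $J$ is computable in polynomial time, and $k-J\ge\varepsilon k\ge2z$.

\paragraph{Forward direction.}
Use a winning assignment in both testers and complete it to a $J$-canonical outcome. This outcome achieves $\alpha$-$\BR$. Suppose it has a violation $(S,T)$. By Lemma~\ref{lem:tester}(1), $T$ contains an unselected filler or literal project. That project has at most two supporters outside the hub, so $|S|\le h+2$. Since $|S|\ge q\ge3$, the set $S$ contains a hub voter, whose utility is $k-J\ge\varepsilon k$. Then $|S|\ge q|T|>q\varepsilon k\ge3k>h+2$, a contradiction.

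\paragraph{Reverse direction.}
Suppose that no assignment is winning, and let $W$ satisfy $\beta$-$\ejr$. Then $W$ contains all $J$ group projects. Applying Lemma~\ref{lem:tester}(2) to both testers shows that $W$ meets at most $k-J-2$ slots. By \eqref{eq:upper},
\[
\BR(W)\le F(k-J-2)+J\tbinom q2+n_0^2<Y(J+1)<\alpha\OPT_{\BR}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:theta}}

Let $G_1,G_2$ be graphs on $\nu$ vertices, and put $\rho=\alpha^{1/\gamma}$. For a graph $G$ on $\nu$ vertices and an integer $s>\nu$, let $\mathcal S(G,s)$ be the following family. It has one set for each vertex, consisting of the incident edges and enough fresh elements to reach size $s$. The sets of a vertex subset $X$ cover $s|X|-e(X)$ elements, where $e(X)$ is the number of edges inside $X$. Note that $\max_X(|X|-e(X))$ is the independence number of $G$.

The \emph{profit at price $\lambda$} of a family is the maximum, over its subfamilies, of the number of covered elements minus $\lambda$ times the number of sets. Any $j$ sets cover at most $\lambda j$ elements plus this profit. Profits add over families with disjoint ground sets.

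\subsubsection*{Case 1: $\alpha<1$}

Here $0<1-\rho<\beta$. Put
\[
M=\nu^{20},\qquad k=\nu^{22},\qquad h=\nu^{11},\qquad M_1=\lceil\rho M\rceil,\qquad m_0=(M_1+M)\nu.
\]
Take the following families, with all copies and all single sets on disjoint ground sets:
\begin{enumerate}
\item[(a)] $M_1$ copies of $\mathcal S(G_1,2\nu+1)$;
\item[(b)] $k-m_0$ sets of size $2\nu$;
\item[(c)] $M$ copies of $\mathcal S(G_2,\nu+1)$;
\item[(d)] $m_0$ sets of size $\nu$.
\end{enumerate}
Let $g(j)$ be the largest number of elements that $j$ of these sets cover.

\begin{lemma}\label{lem:coverage}
There is a polynomial-time computable number $g_0=(2+o(1))\nu k$ such that
\begin{align*}
g(j)&=2\nu j+M_1a_1&&\text{for }m_0\le j\le k-m_0,\\
g(j)&=2\nu j\pm O(M\nu^2)&&\text{for }0\le j\le k,\\
g(k)&=g_0+Ma_2.
\end{align*}
\end{lemma}
\begin{proof}
At price $2\nu$, part (a) has profit $M_1a_1$ and the other parts have profit $0$. So $g(j)\le2\nu j+M_1a_1$. For $j$ in the first range, this bound is attained by a maximum independent set in each copy in (a), completed with sets from (b). For every $j\le k$, part (b) alone covers at least $2\nu(j-m_0)$ elements. This gives the second formula.

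At price $\nu$, it is best to take all of (a), because degrees are less than $\nu$. Parts (b), (c) and (d) have profits $\nu(k-m_0)$, $Ma_2$ and $0$. So $g(k)\le g_0+Ma_2$, where
\[
g_0=\nu k+M_1\bigl(\nu(\nu+1)-|E(G_1)|\bigr)+\nu(k-m_0).
\]
Equality is attained by all of (a) and (b), a maximum independent set in each copy in (c), and $M(\nu-a_2)$ sets from (d).
\end{proof}

\paragraph{Construction.}
The voters include all elements and $h$ hub voters. Each set gives a \emph{set project}, supported by its elements and the hub. There are also $\bar t\le k-1$ \emph{block projects}, where $\bar t$ is chosen below.
\begin{itemize}
\item For CC, each block project has $B=\nu^4$ supporters of its own.
\item For AV, all block projects are supported by the same $B=\nu h$ new voters. We also add $\nu+1$ padding voters. Each set project is approved by as many of them as it needs to have exactly $h+2\nu+1$ supporters.
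\end{itemize}
Let $\cov(W)$ be the number of elements covered by $W$. Put $\Phi=\pairs/h$ or $\Phi=\sqrt{2\,\cons}$, according to the objective. Then $W$ achieves $\alpha$-$\BR$ exactly when $\Phi(W)\ge\rho\max\Phi$. Every outcome satisfies
\begin{equation}\label{eq:phi}
\Phi(W)=\cov(W)\pm O(\nu^{19}).
\end{equation}
For PAIRS, there are $h\cov(W)$ pairs of a hub voter and an element. The other pairs number $O(h^2+k\nu^2+k\nu^8+\nu^2h^2)=O(\nu^{30})$. For CONS, the set projects in $W$ form one component with $\cov(W)+O(h)$ voters, and the blocks add $O(\nu^{30})$ pairs.

\paragraph{The representation threshold.}
Let $R(t)$ be the largest $\REP$ score of an outcome with exactly $t\le\bar t$ block projects. For AV, $R(t)=tB+(k-t)(h+2\nu+1)$. For CC, $R(t)=tB+h+g(k-t)$. In both cases $R$ is increasing, and $R(t)$ is attained by an outcome with $\cov(W)=g(k-t)$. Let $t_0$ be the least $t$ with $R(t)\ge\beta R(\bar t)$. Then the largest value of $\cov$ among outcomes achieving $\beta$-$\REP$ is $g(k-t_0)$.

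Put $\theta=(h+2\nu+1)/B$ for AV and $\theta=2\nu/B$ for CC, so that $\theta\to0$. Lemma~\ref{lem:coverage} gives $R(t)/B=\theta k+(1-\theta)t\pm O(M/\nu^2)$. Hence
\[
\frac{R(t)-\beta R(\bar t)}B=(1-\theta)(t-t^*)\pm O(M/\nu^2),
\qquad\text{where }t^*=\beta\bar t-\frac{(1-\beta)\theta k}{1-\theta}\le\bar t.
\]
Whenever $t^*\ge0$, it follows that $t_0=t^*\pm O(M/\nu^2)$.

As $\bar t$ runs from $0$ to $k-1$, the value $t^*$ rises in steps of at most $1$ from a nonpositive number to $(\beta-o(1))k$. Since $0<1-\rho<\beta$, we can find in polynomial time a $\bar t$ with
\[
\bigl|2\nu(k-t^*)-\rho(g_0+M/2)\bigr|\le2\nu.
\]
For this choice $t^*=(1-\rho+o(1))k$, so $m_0\le k-t_0\le k-m_0$. By Lemma~\ref{lem:coverage} and \eqref{eq:phi}, the largest value of $\Phi$ among $\beta$-$\REP$ outcomes exceeds $\rho\max\Phi$ by
\[
2\nu(k-t^*)+M_1a_1-\rho(g_0+Ma_2)\pm o(M)=\rho M\bigl(a_1-a_2+\tfrac12\bigr)\pm o(M).
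\]
For large $\nu$, this is nonnegative exactly when $a_1\ge a_2$.

\subsubsection*{Case 2: $\alpha=1$, $\beta<1$ and $\REP=\cc$}

We may assume that $B=2\nu/\beta$ is an integer, so $B\ge2\nu+1$. Keep $M$, $k$, $h$ and $\Phi$ from Case~1, and put $M_1=\lceil\beta M\rceil$. We use two kinds of sets, again on disjoint ground sets.
\begin{itemize}
\item The \emph{inner} sets are $M_1$ copies of $\mathcal S(G_1,2\nu+1)$, $\lceil\beta M/2\rceil$ sets of size $2\nu+1$, and $k$ sets of size $2\nu$.
\item The \emph{outer} sets are $M$ copies of $\mathcal S(G_2,B+1)$ and $k$ sets of size $B$.
\end{itemize}
Each set gives a project supported by its elements. The $h$ hub voters approve all inner projects. Pricing the sets at $B$ shows that $\OPT_{\cc}=Bk+Ma_2+O(h)$.

Let $\cov$ count only inner elements. Pricing at $2\nu$ shows that its maximum is
\[
g^*=2\nu k+M_1a_1+\lceil\beta M/2\rceil,
\]
and that an outcome with $t$ outer projects has $\cov(W)\le g^*-2\nu t$. Outer projects add $O(k\nu^2)$ pairs to PAIRS. They form components of size $O(\nu^2)$, so they add $O(k\nu^3)$ pairs to CONS. As in \eqref{eq:phi}, we get $\Phi(W)=\cov(W)\pm O(\nu^{13})$.

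Every $\BR$-optimal outcome $W$ therefore has $\cov(W)=g^*-O(\nu^{13})$ and $t=O(\nu^{12})$. Thus $\cc(W)=g^*\pm O(\nu^{13})$, and
\[
\cc(W)-\beta\OPT_{\cc}=\beta M\bigl(a_1-a_2+\tfrac12\bigr)\pm o(M).
\]
Again this is nonnegative exactly when $a_1\ge a_2$.

\subsubsection*{Case 3: $\alpha=1$, and either $\REP=\av$ or $\beta=1$}

We first pass to a membership question, in the manner of \citet{hsv2005}. Add an isolated vertex to each graph, and call the one in $G_1$ $v$. Then join every vertex of the first graph to every vertex of the second. The result $G$ has $\mu=2\nu+2$ vertices, and $v$ lies in a maximum independent set of $G$ exactly when $a_1\ge a_2$.

Put $s=2\mu$, $\kappa=\mu+1$ and $k=\kappa+1$. Each vertex of $G$ gives a set of size $s$, with two elements for each incident edge and otherwise fresh elements. Add $\kappa$ filler sets, each with $s-1$ fresh elements and one element common to all fillers. A choice of $\kappa$ sets includes a filler. If it uses the vertex subset $X$, it covers $(s-1)\kappa+1+|X|-2e(X)$ elements. This is largest exactly when $X$ is a maximum independent set. Let $Z$ be the set of $v$. Then $a_1\ge a_2$ exactly when some $\kappa$ sets of maximum coverage include $Z$. Fewer than $\kappa$ sets never have maximum coverage, since an unused filler can be added.

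Below, $U$ is a set of voters representing the elements, and $\cov$ counts the covered voters of $U$. There are $h=|U|^2$ hub voters, and $B=(h+|U|)^2$. Each set gives a project supported by the hub and by its voters in $U$. Since $h>\binom{|U|}2$, covering one more voter of $U$ is worth more to PAIRS than all pairs inside $U$.

\paragraph{CC with $\beta=1$.}
Let $U$ have one voter per element. Add a block of $2B$ voters and a project $y$ supported by the block. Half of the block also approves the project of $Z$.

An outcome without $y$ covers at most $B+h+|U|<2B$ voters, so it is optimal for neither CC nor $\BR$. Hence $\OPT_{\cc}$ equals $2B+h$ plus the maximum coverage of $\kappa$ sets. Given $y$, the project of $Z$ adds at least $Bh>\binom{h+|U|}2$ pairs, so every $\BR$-optimal outcome contains it. Subject to containing these two projects, such an outcome maximizes $\cov$. It is therefore CC-optimal exactly when $a_1\ge a_2$.

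\paragraph{AV with any $\beta>0$.}
Let $U$ have two voters per element, and one more voter who belongs only to $Z$. If $a_1\ge a_2$, then every choice of $\kappa$ sets maximizing $\cov$ includes $Z$. Otherwise none does. Add an ordered block of $B$ voters and a project supported by the whole block. Add $\kappa$ further projects, each supported by an initial segment of the block.

Every $\BR$-optimal outcome contains a project supported by the whole block. If it did not, swapping one in would gain at least $B-1>\binom{h+|U|}2$ pairs. A second project on the block adds nothing. So the other $\kappa$ seats go to set projects that maximize $\cov$. Put $A=B+\kappa(h+2s)$. The AV score of a $\BR$-optimal outcome is $A+1$ if $a_1\ge a_2$, and $A$ otherwise.

If all segments are empty, then $\OPT_{\av}=A+1\le2B$. If all are full, then $\OPT_{\av}=kB$. Lengthening one segment by one voter raises $\OPT_{\av}$ by at most $1$. For $k\ge2/\beta$, we can thus choose the segments in polynomial time so that $\OPT_{\av}=\lfloor(A+1)/\beta\rfloor$. Then $A<\beta\OPT_{\av}\le A+1$, which completes the reduction.\qed

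\subsection{Proof of Proposition~\ref{prop:easy}}

We use the following version of the Greedy Justified Candidate Rule \citep{brill2023}, with quota $q$. Start with $W=\emptyset$ and run stages $\ell=\lfloor n/q\rfloor,\dots,1$. In stage $\ell$, a project outside $W$ is \emph{eligible} if at least $\ell q$ of its supporters have utility less than $\ell$. Add eligible projects one at a time until none is left, preferring projects with at least two supporters.

\begin{lemma}[\citealp{brill2023,brill2024}]\label{lem:greedy}
The resulting set $W$ has no violation at quota $q$, and it covers at least $q|W|$ voters. In particular, $|W|\le n/q$.
\end{lemma}
\begin{proof}
An unselected project in the bundle $T$ of a violation would still be eligible at the end of stage $|T|$. For the second claim, split the cost of each added project equally among the supporters who make it eligible. A voter whose last payment is in stage $\ell$ pays at most $\ell$ times, and at most $1/(\ell q)$ each time. So each covered voter pays at most $1/q$.
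\end{proof}

The scores PAIRS, AV and CC are monotone and submodular. Hence, for each of them and each $j\le k$, some $j$ projects attain a $j/k$ fraction of the optimum. For EJR with $\beta>0$, Lemma~\ref{lem:greedy} uses at most $\beta k$ seats. This leaves at least $\lceil\alpha k\rceil$ seats for PAIRS. The case $\beta=0$ is trivial. For AV and CC, if $k\ge2/(1-\alpha-\beta)$, then $\lceil\alpha k\rceil+\lceil\beta k\rceil\le k$ and the answer is yes. Otherwise $k$ is bounded by a constant and we try all outcomes.\qed

\section{Omitted Proofs for Approximation}\label{app:gap}

\subsection{Proof of Theorem~\ref{thm:gap}}

A \emph{guarded tester} is a tester in which each slot has $q$ further voters who approve exactly the projects of that slot. It has $(L+z)q+r<(L+z+1)q$ voters. In both constructions it shares no voter or project with the rest of the instance. We pad with empty ballots to $n=kq$, so the quota is $q$.

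\begin{lemma}\label{lem:guard}
If the tester's projects in $W$ form a transversal for a winning assignment, then no violation has a tester project in its bundle. If no assignment is winning, then every EJR outcome contains at least $z+1$ tester projects.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tester}(1), such a bundle would contain an unselected literal project. That project has $q+1<2q$ supporters, so the bundle has size one. But all of these supporters are covered, so there is no violation. For the second claim, the new voters force an EJR outcome to meet every slot, and Lemma~\ref{lem:tester}(2) supplies one more project.
\end{proof}

\subsubsection*{CONS}

\paragraph{Construction.}
Put
\[
\lambda=L+1,\qquad g=\lambda^4+(L+z+1)^2,\qquad q=g\lambda+|V|,\qquad k=z+2g+\lambda.
\]
Besides a guarded tester, there are $g+\lambda$ projects called \emph{links} and $g$ groups of voters. Group $j$ has $2q-1$ ordinary voters. For each $i\in\{j,\dots,j+\lambda\}$ it also has one voter who approves link $i$, and we say that link $i$ \emph{touches} group $j$. Each group has two projects of its own, supported by all its $2q+\lambda<3q$ voters. The number of voters before padding is $g(2q+\lambda)+(L+z)q+r\le kq$.

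Any $t\le g$ links together touch at least $t$ groups. To see this, extend them to $g$ links $i_1<\dots<i_g$. Then $j\le i_j\le j+\lambda$, so link $i_j$ touches group $j$.

\paragraph{Forward direction.}
Take a transversal, all links, and one project of each group. This uses $k$ seats. Consecutive groups are touched by a common link, so the score is at least $\binom{2gq}2\ge\kappa:=g^2q^2$. In particular, $\kappa\le\OPT_{\cons}$ for every formula.

Suppose that the transversal is winning. By Lemma~\ref{lem:guard}, the bundle of a violation $(S,T)$ contains a group project, so $S$ lies in one group. All its voters are covered and $|S|<3q$. Hence $|T|=2$ and $|S|\ge2q$. Then $S$ contains a voter who approves a link and so has utility $2$. Thus the outcome satisfies EJR.

\paragraph{Reverse direction.}
Suppose that no assignment is winning, and let $W$ be an EJR outcome that omits $t$ links. The ordinary voters force one project from each group into $W$. If an omitted link touches a group, then the ordinary voters and that link's voter are $2q$ voters who force both projects. Counting seats gives
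\[
z+2g+\lambda\ge(z+1)+(g+\lambda-t)+g+\min\{t,g\}.
\]
So $t>g$. Fewer than $\lambda$ links are selected, and they touch fewer than $\lambda^2$ groups. Therefore
\[
\cons(W)\le\tfrac12\Bigl((3q\lambda^2)^2+g(3q)^2+(L+z+1)^2q^2\Bigr)\le9gq^2.
\]
Since $k\le3g$, this is at most $27\kappa/k<\kappa/f(k)$.

\subsubsection*{PAIRS}

\paragraph{Construction.}
Fix an integer $s\ge2$ with $(s-1)/(2s+1)>1/2-\varepsilon$, and put $d=2s$. Let $\sigma$ be the least power of two with $\sigma\ge\max\{16,L+z+1,|V|\}$. Put
\[
g=\sigma^s,\quad\ell=g-1,\quad K=\sigma g\ell/2,\quad q=g^dK^2,\quad k=z+K,\quad J=K-g\ell-L-2.
\]
Let $\mathbb F$ be the field with $g$ elements. Fix a map $\pi\colon\mathbb F\to\{1,\dots,\sigma\}$ whose fibres have equal size. Besides a guarded tester, the instance has three parts.
\begin{itemize}
\item For each $i\in\mathbb F$, a \emph{group} of $\ell q$ voters and $\ell$ projects supported by exactly this group. The voters are labelled by the polynomials $\psi$ over $\mathbb F$ of degree less than $d$, each used equally often.
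\item For each pair $\{i,j\}\subseteq\mathbb F$ and each $a\in\{1,\dots,\sigma\}$, a \emph{link} that touches groups $i$ and $j$. It is approved by the voters of group $i$ with $\pi(\psi(j))=a$ and by the voters of group $j$ with $\pi(\psi(i))=a$. There are $K$ links.
\item $J$ \emph{alarm sets}. Each has $q-1$ ordinary voters and, for each link, one voter who approves that link. Each alarm set has one project supported by exactly its $q-1+K<2q$ voters.
\end{itemize}
Since $JK\le q$, the number of voters before padding is at most $(g\ell+J+1+L+z+1)q=kq$. The instance has polynomial size because $s$ is constant.

Every group voter approves exactly $\ell$ links. Moreover,
\begin{equation}\label{eq:indep}
\text{any $d$ distinct links are all approved by at most a $\sigma^{-d}$ fraction of a given group.}
\end{equation}
Indeed, two links for the same pair $\{i,j\}$ have no common supporter. Otherwise, the links constrain the values of $\psi$ at $d$ distinct points, and these values are independent and uniform \citep{joffe1974}.

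\paragraph{Forward direction.}
Take a transversal and all links. Each link connects $(\ell q/\sigma)^2$ pairs between its two groups, and no such pair is counted twice. So the score is at least
\[
\kappa:=K(\ell q/\sigma)^2=\frac{g\ell}{2\sigma}(\ell q)^2.
\]
In particular, $\kappa\le\OPT_{\pairs}$ for every formula.

Suppose that the transversal is winning. By Lemma~\ref{lem:guard}, the bundle of a violation $(S,T)$ contains a group project or an alarm project. In the first case $|T|\le|S|/q\le\ell$, but all voters in $S$ have utility $\ell$. In the second case $|T|=1$, but $|S|\ge q$ forces $S$ to contain a voter who approves a link. So the outcome satisfies EJR.

\paragraph{Reverse direction.}
Suppose that no assignment is winning, and let $W$ be an EJR outcome with $t$ links. By Lemma~\ref{lem:guard}, some link is omitted. In each alarm set, that link's voter and the ordinary voters are $q$ voters who force the alarm project. So $W$ contains all $J$ alarm projects.

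Let $W$ omit $\phi_i$ of the projects of group $i$ and contain $m_i$ links that touch this group. We claim that
\begin{equation}\label{eq:freed}
\phi_i\le d+m_i/4.
\end{equation}
Assume $\phi_i>d$. The group has $\ell$ common projects, so by EJR fewer than $(\ell-1)q$ of its voters have utility less than $\ell-1$. Hence more than a $1/\ell$ fraction of the group approves at least $\phi_i-1$ selected links. Count the pairs formed by a voter of the group and $d$ selected links that she approves. By \eqref{eq:indep},
\[
\frac1\ell\binom{\phi_i-1}d\le\binom{m_i}d\sigma^{-d}.
\]
This gives $\phi_i-d\le\ell^{1/d}m_i/\sigma\le m_i/\sqrt\sigma\le m_i/4$, which proves \eqref{eq:freed}.

Since $\sum_im_i=2t$, counting seats gives
\[
z+K\ge z+J+t+(g\ell-gd-t/2).
\]
Hence $t\le2(gd+L+2)=O(g)$. Using $J\le\min\{q,g\ell^2\}$ and $\sigma\le\ell$, we obtain
\[
\pairs(W)\le g(\ell q)^2+t(2\ell q/\sigma+J)^2+J(2q)^2+(\sigma q)^2=O\bigl(g(\ell q)^2\bigr).
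\]
So $\pairs(W)=O(\kappa/\sigma^{s-1})$, while $k=\Theta(\sigma^{2s+1})$. By the choice of $s$, we have $\pairs(W)<\kappa/k^{1/2-\varepsilon}$ for all large formulas.\qed

\subsection{Proof of Theorem~\ref{thm:rule}}

Let $q=n/k$, and let $W$ be the set from Lemma~\ref{lem:greedy}. It satisfies EJR, and so does every outcome containing it. Let $N^+$ be the set of voters who approve some project with at least two supporters. Only these voters can be in a connected pair.

\paragraph{Many free seats.}
Suppose that $q>1$ and $|W|<k/2$. Run $\lceil k/2\rceil$ steps of the greedy algorithm for PAIRS and add the chosen projects to $W$. They attain at least $(1-e^{-1/2})\OPT_{\pairs}\ge\OPT_{\pairs}/3$ \citep{nwf1978}. Since $\cons\ge\pairs$, it suffices to show that $\OPT_{\cons}\le2k\,\OPT_{\pairs}$.

Take a CONS-optimal outcome in which every project has at least two supporters, and let it cover $x$ voters. Assign each of them to one selected project that she approves, with $x_p$ voters assigned to $p$. A voter assigned to $p$ has at least $x_p/2$ neighbours. So this outcome has PAIRS score at least $\frac14\sum_px_p^2\ge x^2/(4k)$, and CONS score at most $x^2/2$.

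\paragraph{Few free seats or few voters.}
Now suppose that $q\le1$ or $|W|\ge k/2$. We return $W$. Let $d(v)$ be the largest number of supporters of a project in $A_v\cap W$, with $d(v)=0$ if $v$ is not covered. Put $w(v)=\max\{d(v),q\}$ and $w^+=\sum_{v\in N^+}w(v)$. We first show that
\begin{equation}\label{eq:weight}
w^+\le8\,\pairs(W).
\end{equation}
If $q>1$, then every covered voter has $d(v)\ge\max\{2,q\}$, and at least $n/2$ voters are covered by Lemma~\ref{lem:greedy}. The uncovered voters have weight $q$, so covered voters carry at least half of $w^+$.

If $q\le1$, then all $v\in N^+$ have $d(v)\ge2$. Indeed, a project with one supporter can be added only in a stage with $\ell q\le1$, and stage $1$ is such a stage. In these stages an uncovered voter of $N^+$ makes a project with at least two supporters eligible, and the rule prefers it.

In both cases, voters with $w(v)=d(v)\ge2$ carry at least half of $w^+$. Each has at least $d(v)-1\ge w(v)/2$ neighbours. This proves \eqref{eq:weight}.

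For CONS, we have $w^+\ge q|N^+|\ge|N^+|^2/k\ge2\,\OPT_{\cons}/k$. With \eqref{eq:weight}, this gives $\cons(W)\ge\OPT_{\cons}/(4k)$.

For PAIRS, we need one more observation. For every integer $\ell\ge1$, each project has fewer than $\ell q$ supporters with $d(v)<\ell q$. This is trivial if $\ell>k$. Otherwise, all projects chosen by the end of stage $\ell$ have at least $\ell q$ supporters. So such voters are uncovered at that time, and $\ell q$ of them would make the project eligible.

Say that $v\in N^+$ has \emph{level} $i\in\mathbb Z$ if $2^i\le w(v)<2^{i+1}$. Let $n_i$ be the number of such voters and put $w_i=2^in_i$, so $\sum_iw_i\le w^+$. If $n_i>0$, then $q<2^{i+1}$, and some multiple $\ell q$ lies in $[2^{i+1},2^{i+2})$. By the observation, each project has fewer than $2^{i+2}$ supporters at level $i$. Any outcome therefore directly connects at most $\min\{n_in_j,\,16k\,2^{i+j}\}$ pairs between levels $i$ and $j$. Charge these pairs to whichever level has the larger value of $w_i$. Then
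\[
\OPT_{\pairs}\le\sum_i\sum_{j\in\mathbb Z}\min\bigl\{w_i^2\,2^{-i-j},\ 16k\,2^{i+j}\bigr\}.
\]
For fixed $i$, the two terms have geometric mean $4\sqrt k\,w_i$. As $j$ increases, one halves and the other doubles. So the inner sum is at most $16\sqrt k\,w_i$. By \eqref{eq:weight}, $\OPT_{\pairs}\le16\sqrt k\,w^+\le128\sqrt k\,\pairs(W)$.\qed

\section{Omitted Proofs for One-Dimensional Preferences}\label{app:line}

We prove Theorem~\ref{thm:line}.

\paragraph{Membership.}
In a coalition $S$, let $u$ have the smallest right endpoint and let $v$ have the largest left endpoint. An interval that meets the intervals of $u$ and $v$ meets all intervals in $S$. So $\bigcap_{i\in S}A_i=A_u\cap A_v$. For voters $u,v$ and $1\le s\le n$, define
\[
r(u,v,s)=\max\{\cost(T):T\subseteq A_u\cap A_v,\ \cost(T)\le\beta bs/n\}.
\]
An outcome satisfies $\beta$-$\ejr$ exactly when, for all $u,v,s$, fewer than $s$ voters with $A_i\supseteq A_u\cap A_v$ have utility less than $r(u,v,s)$.

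Binary search with an NP oracle finds all these numbers and $\OPT_{\BR}$. One more query then decides the problem, so it is in $\Delta_2^P$. With unit costs, $r(u,v,s)=\min\{|A_u\cap A_v|,\lfloor\beta ks/n\rfloor\}$, and $\OPT_{\BR}$ is computable in polynomial time \citep[Proposition 4.4 and Theorem 4.5]{dong2025}. The problem is then in NP.

\paragraph{Hardness for unit costs.}
Take a formula with variables $x_1,\dots,x_a$ in which each clause is all positive or all negative. By repeating literals and clauses, we may assume that there are $\mu\ge1$ clauses of each sign, each with three literals. Put $\ell_c=3a+1+c$ for $1\le c\le\mu$, and $\Lambda=\ell_\mu$. Order the projects as
\[
\text{left tail},\ \ \text{left block},\ \ s_0,\ f_1,t_1,s_1,\ \dots,\ f_a,t_a,s_a,\ \ \text{right block},\ \ \text{right tail},
\]
where each tail and each block has $\Lambda$ projects. Each tail project is a slot, as is each $s_j$ and each pair $\{f_j,t_j\}$. Let $k=2\Lambda+2a+1$ be the number of slots. A transversal of the slots encodes the assignment in which $x_j$ is true when $t_j$ is chosen. All ballots are intervals of this order.
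\begin{itemize}
\item Each slot has one \emph{slot voter}, who approves exactly that slot.
\item The $c$-th positive clause has a set of \emph{right voters}. For each of its literals $x_j$, one \emph{literal voter} has a ballot starting at $t_j$. Further ballots start at $s_a$; there are $\ell_1q-3$ of them if $c=1$, and $q-3$ otherwise. Each of these ballots ends in the right tail, at the point where it contains exactly $\ell_c-1$ whole slots.
\item The negative clauses have \emph{left voters}, defined in mirror image. Their ballots end at $f_j$ or at $s_0$.
\item \emph{Balancing voters} have ballots $\{t_j,s_j\}$ or $\{s_{j-1},f_j\}$. We add them until, for each $j$, exactly $3\mu$ ballots start at $t_j$ and exactly $3\mu$ end at $f_j$.
\item There are $3\mu+1$ hub voters, who approve everything.
\end{itemize}
Choose $q$ larger than the total number of slot, literal, balancing and hub voters. There are $\Lambda q$ right voters and $\Lambda q$ left voters, so we can pad with empty ballots to $n=kq$. Placing the projects at points of the line gives a VCI representation.

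\begin{lemma}
For either objective, the optimal outcomes are exactly the transversals.
\end{lemma}
\begin{proof}
The hub gives $\cons(W)=\binom{\cc(W)}2$. A transversal covers every nonempty ballot, and no other outcome covers all $k$ slot voters. This settles CONS.

For PAIRS, suppose that two voters who are not slot voters share a project. Then they share a tail project or some $s_j$. So a transversal connects every such pair that any outcome can connect. Two slot voters share nothing.

The projects $f_j$ and $t_j$ have equally many supporters, and each has $3\mu$ supporters that the other lacks. So a slot voter has the same number of neighbours under every transversal. That number is at least $3\mu+1$, and it grows by only $3\mu$ if both projects of her slot are chosen. An outcome that misses $i\ge1$ slots contains both projects of at most $i$ slots. It therefore scores less than a transversal.
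\end{proof}

Fix a transversal and a violation $(S,T)$. Since $|S|\ge q$, the set $S$ contains a left or right voter, whose utility is at least $\ell_1-1$. So $|T|\ge\ell_1>3a+1$. This excludes slot and balancing voters from $S$. It also prevents $S$ from containing both a left and a right voter, since they share at most $3a+1$ projects. Hub voters have utility $k\ge|T|$ and are excluded as well.

By symmetry, let $S$ consist of right voters. Then $|T|\le\Lambda$, so $|T|=\ell_c$ for some $c$. The right voters with utility less than $\ell_c$ are those of clauses $1,\dots,c$, except for the voters of true literals in clause $c$. Clauses $1,\dots,c$ have exactly $\ell_cq$ voters, so clause $c$ is false. Conversely, if clause $c$ is false, then these voters and any $\ell_c$ projects of the right block form a violation. Thus some optimal outcome satisfies EJR exactly when the formula is satisfiable.

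\paragraph{Hardness for arbitrary costs.}
Take a formula in $x_1,\dots,x_a$. Allowing the all-false assignment as an additional solution does not change the answer to Krentel's problem, so we may assume that the formula is satisfiable. Convert it to 3-CNF with auxiliary variables. The textbook reduction to \textsc{Subset Sum} \citep{sipser2012} gives a target $\tau$ and positive integers at most $\tau$, including one for each literal. Each subset with sum $\tau$ contains exactly one literal of each variable, and the assignments arising in this way are exactly the satisfying ones.

Multiply all the integers by $2^a$. For $j=1,\dots,a$, add $2^{a-j}$ to the integer of the literal $x_j$. Put $B=2^a\tau+2^a-1$. The added terms sum to less than $2^a$. Hence a subset with the largest sum not exceeding $B$ has original sum $\tau$, and it encodes the lexicographically largest satisfying assignment. It contains the integer of $x_a$ exactly when the answer is yes.

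Create a project for each integer, with that integer as its cost, and let $p$ be the project of $x_a$. Add a project $y$ of cost $3B$, and set $b=4B$. Voter~1 approves all projects except $y$. Voter~2 approves only $p$. Voters~3 and~4 approve only $y$. These ballots are intervals of any order that puts $y$ last.

Both bridging objectives have optimum $2$, attained exactly by the outcomes containing $p$ and $y$. In such an outcome the integer projects cost at most $B$ in total. Voters~2, 3 and~4 receive all they approve, so only voter~1 alone can form a violation. Her share of the budget is $B$. Thus EJR holds exactly when the selected integers have the largest sum not exceeding $B$. This is compatible with selecting $p$ exactly when the answer is yes.\qed

\end{document}
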